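# Counting the Local Minima of $t$-Logistic Regression and Other Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex losses make linear classifiers robust to outliers, at the price of local minima in the empirical risk. For $t$-logistic regression it was known that some dataset has two of them. This paper determines how many there can be. With $m$ examples in a fixed dimension $d$, the largest number of local minima of a given depth is $\Theta(m^d)$. Uniformly in $d\le m$, it is $(m/d)^d$ up to logarithmic factors in the base. The same holds for the sigmoid, Savage and probit losses. For bounded losses, our construction asymptotically exceeds the classical count $\lfloor m/d\rfloor^d$ of Auer, Herbster and Warmuth by a factor exponential in $d$. We also show that every non-convex loss admits at least $\lfloor m/(2d)\rfloor^{d-1}$ local minima on $m$ distinct examples.

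## 1. INTRODUCTION

In binary classification with a linear model, a dataset consists of feature vectors $x_1,\dots,x_m\in\mathbb R^d$ with labels $y_i\in\{+1,-1\}$. Write $z_i=y_ix_i$, and let $u_i=u_i(\theta)=\langle z_i,\theta\rangle$ be the margin of example $i$. The parameter $\theta$ is learned by minimizing the total loss

$$S(\theta):=\sum_{i=1}^m l(u_i)=m\,R_{\rm emp}(\theta).$$

Throughout, a *loss* is a continuous, non-increasing function $l:\mathbb R\to\mathbb R$ which is bounded below and is differentiable at $0$ with $l'(0)<0$.

The paper *t-Logistic Regression* (TLR), which extends Ding and Vishwanathan (2010), studies a loss that grows only logarithmically as $u\to-\infty$. Its Theorem 4.7 states that if a loss is smooth at $0$ and $l'$ exceeds $l'(0)$ somewhere on each side of $0$, then some dataset has at least two local minima. This leaves open exactly which losses have several local minima, and how many they can have.

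We address both questions. Let $N_\Delta(m,d)$ be the largest number of local minima of $S$ that are each enclosed by a barrier of height $\Delta$ (Definition 2.1). Our main result is that for the $t$-logistic loss with any $t>1$, all $m\ge d\ge1$ and all $0<\Delta\le1$,

$$\Big\lfloor \frac{cm}{d}\Big\rfloor^{d}\ \le\ N_\Delta(m,d)\ \le\ \min\left\{m^d\Big(1+\frac{Cd}{\Delta}\Big)^d,\ \Big(\frac{Cm}{d}\log^3\frac{em}{\Delta}\Big)^d\right\},\tag{1}$$

where $c,C>0$ depend only on $t$. No bound is imposed on the features or on $\theta$. We also replace the hypothesis of Theorem 4.7 by non-convexity, which is necessary and sufficient.

Section 2 gives definitions and reviews earlier work. Section 3 presents the lower bounds, and Section 4 the upper bounds. Section 5 discusses what remains open. The proofs are in the appendices.

## 2. BACKGROUND

In this section we recall the losses of interest, explain how local minima are counted, and review the known counts.

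### 2.1 Robust Losses

For $t>1$ let $\log_t p=(p^{1-t}-1)/(1-t)$. The $t$-logistic loss is $l(u)=-\log p$, where $p=\exp_t(u/2-G_t(u))$ and the normalizer $G_t$ ensures $1-p=\exp_t(-u/2-G_t(u))$. Here $\exp_t$ is the inverse of $\log_t$. Equivalently, $p\in(0,1)$ solves

$$u=\log_tp-\log_t(1-p).\tag{2}$$

This loss is unbounded. The other non-convex losses in TLR are bounded, and are listed in Table 1.

Table 1: Bounded non-convex losses.

| Name | $l(u)$ |
|---|---|
| Sigmoid | $2/(1+e^u)$ |
| Savage | $4/(1+e^u)^2$ |
| Probit | $1-\operatorname{erf}(u)$ |
| Ramp | $\min(2,\max(0,1-u))$ |

### 2.2 Wells

A flat region should count as one local minimum at most. We therefore use a quantitative form of the minimum-containing sets of Auer et al. (1996).

**Definition 2.1 (Well)** *A well of a continuous function $F$ on an affine space is a nonempty bounded open set $U$ whose depth $\min_{\partial U}F-\min_{\overline U}F$ is positive. We say that $F$ has $k$ local minima if it has $k$ pairwise disjoint wells. For a fixed loss, $N_\Delta(m,d)$ is the supremum, over datasets of $m$ examples in $\mathbb R^d$, of the number of pairwise disjoint wells of $S$ of depth at least $\Delta$.*

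Every well contains a local minimizer. Depth $\Delta$ in $S$ means depth $\Delta/m$ in $R_{\rm emp}$. We use three elementary facts.

- **Stability.** A well survives every sufficiently small uniform perturbation on its closure. We may therefore construct wells for $\sum_i w_il(u_i)$ with real $w_i\ge0$, round the weights to rationals, and turn them into multiplicities. For the same reason, all our constructions tolerate a sufficiently small $L_2$-regularizer.
- **Products.** If $f:\mathbb R\to\mathbb R$ has $k$ disjoint wells of depth at least $\Delta$, their products are $k^d$ disjoint wells of $\sum_j f(\theta_j)$ of depth at least $\Delta$.
- **Barriers.** The segment joining the minimizers of two disjoint wells meets both boundaries. Hence it contains a point where $F$ is larger than at both ends. In particular, a convex function never has two disjoint wells.

### 2.3 Earlier Counts of Local Minima

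Sontag and Sussmann (1989) exhibited a spurious local minimum for a sigmoidal neuron. The work closest to ours is Auer et al. (1996). They obtain $\lfloor m/d\rfloor^d$ local minima for a neuron with real-valued targets, provided that the loss composed with the transfer function is continuous and bounded. Boundedness excludes the $t$-logistic loss. We borrow two of their ideas: examples at widely separated scales, and products over coordinates.

Safran and Shamir (2016) use products to obtain $2^d$ minima for a ReLU neuron. A recent preprint on ReLU training (arXiv:2612.42320) adapts the same construction to a count of feasible components of order $(1+K)^d$, in terms of a budget $K$ and for fixed $d$. Landscapes under random data are studied by Mei et al. (2018), Maillard et al. (2019), and Montanari and Saeed (2026), whereas we consider the worst case. We know of no earlier worst-case upper bound of the right order for the $t$-logistic loss.

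## 3. LOWER BOUNDS

We begin with arbitrary non-convex losses, and then obtain larger counts for robust ones.

### 3.1 Every Non-Convex Loss

The first theorem contains Theorem 4.7 of TLR, whose hypothesis implies non-convexity. The proof is in Appendix A.

**Theorem 3.1** *For a loss $l$ the following are equivalent.*

*(a) $l$ is not convex.*

*(b) Some one-dimensional dataset with at most three distinct examples has two local minima.*

*(c) For all $d\ge2$ and $k\ge1$, some dataset in $\mathbb R^d$ with at most $(2k-1)(d-1)+2$ distinct examples has $k^{d-1}$ local minima.*

By (b) and products, every non-convex loss has $2^d$ local minima on $O(d)$ examples, even when repetitions are counted. At this level of generality the exponent $d-1$ cannot be raised to $d$ in all dimensions, as the case $d=1$ shows.

**Example 1** Let $l(u)=e^{-u}$ for $u\ge0$ and $l(u)=1-u+\frac12u^2+2u^3+\frac32u^4$ for $u\le0$. This is a $C^2$ loss, since $l'(u)=-1+u+6u^2(1+u)\le-\frac19$ for $u\le0$. It is non-convex, since $l'(-\frac12)>l'(0)$.

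The function $l''$ is convex on each half-line, and so is $S''$ for every one-dimensional dataset. Thus $\{S''<0\}$ consists of at most two intervals. These contain no local minimizer, and there is a point of $\{S''<0\}$ between the minimizers of any two disjoint wells. Hence $S$ never has more than three local minima.

### 3.2 Robust Losses

For robust losses the exponent is $d$, and coupling the coordinates gives more minima than taking products. Consider the dataset

$$x_i=\varepsilon^{i}\,(1,i,i^2,\dots,i^{d-1}),\qquad y_i=(-1)^i,\qquad i=1,\dots,m.\tag{3}$$

Without the factors $\varepsilon^i$, the vectors $y_ix_i$ form the classical cocyclic configuration of polytope theory (see e.g. Streltsova and Wagner, 2025).

Let $\mathcal B_{m,d}$ be the family of sets $\{i_1<\dots<i_d\}\subseteq\{1,\dots,m-1\}$ in which every difference $i_{j+1}-i_j$ is odd. The substitutions $(i_j+j)/2$ for odd $i_1$ and $(i_j+j-1)/2$ for even $i_1$ give

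$$|\mathcal B_{m,d}|=\binom{\lfloor (m+d-1)/2\rfloor}{d}+\binom{\lfloor (m+d-2)/2\rfloor}{d}.$$

**Theorem 3.2** *Let $m>d\ge1$.*

*(a) Let $l$ be a bounded loss, and let $0<\Delta<\min\{l(-\infty)-l(0),\,l(0)-l(+\infty)\}$. For small $\varepsilon$, the dataset (3) has $|\mathcal B_{m,d}|$ disjoint wells of depth at least $\Delta$.*

*(b) Let $l$ be a $C^1$ loss with $l'(u)\to0$ as $|u|\to\infty$. For small $\varepsilon$ and suitable multiplicities, the $m$ examples (3) give $|\mathcal B_{m,d}|$ local minima.*

The proof is in Appendix B. Part (b) covers the $t$-logistic loss, and every $C^1$ loss of robust type I or II in the sense of TLR, that is, with $|u\,l'(u)|$ bounded.

For fixed $d$ we have $|\mathcal B_{m,d}|\sim2(m/2)^d/d!$. Its ratio to $\lfloor m/d\rfloor^d$ therefore tends to $2(d/2)^d/d!$. This exceeds $1$ for every $d\ge3$ and is of order $(e/2)^d/\sqrt d$.

The multiplicities in (b) may be large. The next theorem counts every repetition and controls the depth. It is proved in Appendix C.

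**Theorem 3.3** *If a loss satisfies $\sup_{u>0}\,[\,l(-2u)-l(-u)\,]<\infty$, then there is $c>0$ such that $N_1(m,d)\ge\lfloor cm/d\rfloor^d$ for all $m$ and $d$.*

## 4. UPPER BOUNDS

We first treat fixed dimension under a weak assumption. We then obtain the dependence on $d$ for analytic losses.

### 4.1 Fixed Dimension

**Theorem 4.1** *Let $l$ be a loss that is either concave on some half-line $(-\infty,u_0]$, or bounded, in which case put $u_0=-\infty$. With $V=l(u_0)-l(+\infty)$, for all $m$, $d$ and $\Delta>0$,*

$$N_\Delta(m,d)\le m^d\,(1+dV/\Delta)^d .$$

The proof is in Appendix D. For bounded losses, the order $m^d$ can also be derived from the packing bound of Haussler (1995). That route does not handle an unbounded tail, which by itself can separate many minima.

### 4.2 Growing Dimension

**Definition 4.2 (Tame loss)** *A smooth loss is tame if there are $A\ge1$ and $\beta>0$ such that:*

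*(T1) $|l^{(j)}(u)|\le j!\,A^j(1+|u|)^{-j}$ for all $j\ge1$ and $u\in\mathbb R$;*

*(T2) $l(u)-l(+\infty)\le Au^{-\beta}$ for $u\ge A$;*

*(T3) either $l''(u)\le-1/(Au^2)$ for all $u\le-A$ (the concave case), or $l(-\infty)-l(u)\le A|u|^{-\beta}$ for all $u\le-A$ (the bounded case).*

The $t$-logistic loss for every $t>1$, and the sigmoid, Savage and probit losses, are tame. This is verified in Appendix F.

**Theorem 4.3 (Main theorem)** *For every tame loss there are $c,C>0$ such that (1) holds for all $m\ge d\ge1$ and $0<\Delta\le1$.*

The proof is in Appendix E. The first upper bound gives $N_\Delta(m,d)=\Theta(m^d)$ for fixed $d$ and $\Delta$. By Theorems 3.3 and 4.1, this also holds for every bounded loss, including the ramp. The second upper bound determines $N_\Delta(m,d)^{1/d}$ within a factor $O(\log^3m)$ whenever $m\ge d/c$ and $1/\Delta$ is polynomial in $m$.

Counting only deep features by local polynomial approximation follows Yomdin's method and the coarse nodal counts of Buhovsky et al. (2022). The difficulty here is that the parameter space contains arbitrarily many scales, and the logarithmic tail varies on all of them. We use the second-order optimality condition to show that the minimizers occupy few regions, on each of which a single polynomial suffices.

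## 5. CONCLUSION AND DISCUSSIONS

Convexity is exactly the condition that rules out multiple local minima on all datasets. For $t$-logistic regression, the worst-case number of local minima of a given depth has the same order $m^d$ as for the Savage loss. The greater stability of $t$-logistic regression in the experiments of TLR is therefore not reflected in this worst-case order.

Our upper bounds concern the unregularized risk and wells of a prescribed depth. They do not bound the number of arbitrarily shallow minima. We also do not know the optimal leading constant, or whether the logarithm in (1) can be removed at constant depth.

## References

*t-Logistic Regression.* Manuscript, cited as TLR.

*The complexity of exactly training constant-size ReLU networks.* arXiv:2612.42320.

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. *NIPS 8*, 316–322, 1996.

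L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.

N. Ding and S. V. N. Vishwanathan. $t$-Logistic regression. *NIPS 23*, 2010.

H. Edelsbrunner. *Algorithms in Combinatorial Geometry.* Springer, 1987.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143, 2019.

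S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46, 2018.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

I. Safran and O. Shamir. On the quality of the initial basin in overspecified neural networks. *ICML*, 2016.

E. D. Sontag and H. J. Sussmann. Backpropagation can give rise to spurious local minima even for networks without hidden layers. *Complex Systems*, 3, 1989.

E. Streltsova and U. Wagner. Sublevels in arrangements and the spherical arc crossing number of complete graphs. arXiv:2504.07770, 2025.

## Appendix A. Proof of Theorem 3.1

**Proof** A convex loss gives a convex $S$, so each of (b) and (c) implies (a). Assume (a), and put $\gamma=-l'(0)>0$. As $\varepsilon\downarrow0$,

$$\varepsilon^{-1}\big(l(-\varepsilon\langle z,\theta\rangle)-l(0)\big)\to\gamma\langle z,\theta\rangle\tag{4}$$

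uniformly on bounded sets. By stability, we may therefore add any linear function to the objective at the cost of one distinct example.

**Proof of (b).** Choose $a_1<a_2<a_3$ with $l(a_2)$ above the chord from $a_1$ to $a_3$, and let $-c$ be the slope of this chord. Monotonicity gives $l(a_1)\ge l(a_2)>l(a_3)$, so $c>0$. The function $F(\theta)=l(\theta)+c\theta$ satisfies $F(a_1)=F(a_3)<F(a_2)$, and $F(a_4)>F(a_3)$ for some $a_4>a_3$. Fix $M>c/\gamma$ and put

$$F_\varepsilon(\theta)=l(\theta)+\frac M\varepsilon\big(l(-\varepsilon\theta)-l(0)\big)+(c-M\gamma)\theta .$$

By (4), $F_\varepsilon\to F$ on bounded sets, so the strict inequalities persist for a small fixed $\varepsilon$. As $\theta\to-\infty$ we have $F_\varepsilon(\theta)\to+\infty$, so $F_\varepsilon(a_0)>F_\varepsilon(a_1)$ for some $a_0<a_1$. Then $(a_0,a_2)$ and $(a_2,a_4)$ are wells. The function $F_\varepsilon$ uses two examples and a linear term.

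**Proof of (c), interpolation.** Let $Q$ be the space of functions on $\{0,1,\dots,2k\}$ modulo affine functions, which has dimension $2k-1$. We claim that the functions $x\mapsto l(a+bx)$ generate $Q$ as a convex cone. The argument is a one-sided form of the smoothing argument of Leshno et al. (1993).

If the cone is proper, it lies in a half-space. Then there is a nonzero vector $\mu$ with $\sum_x\mu_x=\sum_xx\mu_x=0$ and

$$\sum_x\mu_x\,l(a+bx)\ge0\quad\text{for all }a,b.\tag{5}$$

Let $\tilde l$ be the convolution of $l$ with a smooth probability density of small compact support. It satisfies (5), and is non-increasing, bounded below and non-convex.

Let $j$ be the least index with $\sum_x\mu_xx^j\ne0$. It exists because Vandermonde matrices are invertible, and $j\ge2$. Expanding (5) for $\tilde l$ as $b\downarrow0$ shows that $\tilde l^{(j)}$ does not change sign. Hence $\tilde l^{(j-1)}$ is monotone. Its limit at $+\infty$ must be $0$, since $\tilde l$ is bounded on $[0,\infty)$. So $\tilde l^{(j-1)}$ does not change sign either. Descending in this way, we find that $\tilde l''$ does not change sign. A concave function that is bounded below on $\mathbb R$ is constant, so $\tilde l$ is convex in either case. This contradiction proves the claim.

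By Carathéodory's theorem for cones, there is a function

$$f(x)=\sum_{r=1}^{2k-1}w_r\,l(a_r+b_rx)+c'x+c'',\qquad w_r\ge0,$$

equal to $1$ at the even points and to $0$ at the odd points of $\{0,\dots,2k\}$.

**Proof of (c), supplying the offsets.** For $0<c<\gamma$, the function $P_c(s)=l(s)+cs$ attains its minimum over $[0,\infty)$, and only at positive points. If $c<\tilde c$ have minimizers $s$ and $\tilde s$, adding the two optimality inequalities gives $\tilde s\le s$. The minimizer is thus unique for all but countably many $c$. Fix such a $c$, with minimizer $s_0$.

Let $f(s,x)$ be $f(x)$ with each $a_r$ replaced by $a_rs/s_0$. Choose $0<\eta<s_0$ so that $|f(s,x)-f(x)|\le1/(2d)$ for $|s-s_0|\le\eta$ and $x\in[0,2k]$. Choose $W$ with $W\big(P_c(s_0\pm\eta)-P_c(s_0)\big)\ge1$, and define

$$F(s,\theta_1,\dots,\theta_{d-1})=WP_c(s)+\sum_{j=1}^{d-1}f(s,\theta_j).$$

Consider the $k^{d-1}$ disjoint boxes $(s_0-\eta,s_0+\eta)\times\prod_j(2k_j-2,2k_j)$ with $1\le k_j\le k$. On the boundary of such a box, $WP_c(s)+\sum_jf(\theta_j)$ exceeds its minimum over the box by at least $1$. This function differs from $F$ by less than $1/2$, so each box is a well of $F$. Up to a constant, $F$ consists of $(2k-1)(d-1)+1$ weighted examples and one linear term. ∎

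## Appendix B. Proof of Theorem 3.2

**Proof** Identify $\theta$ with the polynomial $p(\tau)=\sum_{j=1}^d\theta_j\tau^{j-1}$, so that $u_i=\varepsilon^i(-1)^ip(i)$. For $B=\{i_1<\dots<i_d\}\in\mathcal B_{m,d}$ write $n=i_d$. Then

$$n-i_j\equiv d-j\pmod 2.\tag{6}$$

**Part (a).** Let $U_B$ consist of the polynomials

$$p(\tau)=(-1)^n s\prod_{j<d}(\tau-\rho_j),\qquad i_j<\rho_j<i_j+1,\qquad \varepsilon^{-n+1/2}<s<\varepsilon^{-n-3/2}.$$

This set is bounded. It is open because simple real roots depend continuously on the coefficients. Its boundary lies in the image of the boundary of the parameter box.

The sets $U_B$ are disjoint. Two sets with the same $n$ differ in their root intervals. Values of $n$ that differ by one give opposite leading signs, and values that differ by more give disjoint ranges of $s$.

On $U_B$, the sign of $u_i$ is $(-1)^{i+n+\#\{j<d\,:\,i_j\ge i\}}$. By (6), it is positive for $i=n$, and for $i=i_j$ and $i=i_j+1$ with $j<d$. It is negative for $i=n+1$. Split $\{1,\dots,n\}$ into $I_+$ and $I_-$ according to this sign, and put

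$$L=|I_+|\,l(+\infty)+|I_-|\,l(-\infty)+(m-n)\,l(0).$$

As $\varepsilon\to0$, each example contributes at least its share of $L$ minus $o(1)$, uniformly on $\overline{U_B}$:

- For $i\in I_+$ this is automatic.
- For $i\in I_-$ we have $i\le n-1$ and $|i-\rho_j|\ge1$ for all $j$, so $u_i\le-\varepsilon^{-1/2}$.
- We have $u_{n+1}\le-\varepsilon^{n+1}s<0$.
- For $i\ge n+2$ we have $|u_i|\le m^d\varepsilon^{1/2}$.

At the point $\rho_j=i_j+\frac12$, $s=\varepsilon^{-n-1/2}$, we have $|u_i|\to\infty$ for $i\le n$ and $u_i\to0$ for $i>n$. So $S=L+o(1)$ there.

On the boundary, one example pays more than its share. If some $\rho_j$ is an endpoint, an index in $I_+$ has margin $0$. If $s=\varepsilon^{-n+1/2}$, then $|u_n|\le m^d\varepsilon^{1/2}$. In both cases the excess is at least $l(0)-l(+\infty)-o(1)$. If $s=\varepsilon^{-n-3/2}$, then $u_{n+1}\le-\varepsilon^{-1/2}$, and the excess is at least $l(-\infty)-l(0)-o(1)$. Thus every $U_B$ has depth at least $\Delta$ for small $\varepsilon$.

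**Part (b).** Put $v_i=(-1)^ip(i)$ and $F=\sum_i(\kappa/\varepsilon)^i\,l(u_i)$, with $\kappa>0$ to be chosen. The values $v_{i_1},\dots,v_{i_d}$ are linear coordinates on $\mathbb R^d$. Lagrange interpolation gives

$$v_i=\sum_jc_{ij}v_{i_j},\qquad c_{ij}=(-1)^{i+i_j}\prod_{r\ne j}\frac{i-i_r}{i_j-i_r}.$$

Here $c_{ij}\ne0$ for $i\notin B$, and $c_{n+1,j}<0$ by (6). In these coordinates,

$$\frac{\partial F}{\partial v_{i_j}}=\kappa^{i_j}l'(u_{i_j})+\sum_{i\notin B}\kappa^ic_{ij}\,l'(u_i).\tag{7}$$

Fix $a>0$ with $l'(a)<0$, and let

$$g_j=l'(0)\sum_{i>n}\kappa^ic_{ij}=\kappa^{n+1}\big(|l'(0)c_{n+1,j}|+O(\kappa)\big).$$

Choose $\kappa$ so small that $0<g_j<\kappa^{i_j}|l'(a)|$ for all $B$ and $j$. Then choose $b>a$ so large that $\kappa^{i_j}|l'(b)|<g_j$ for all $B$ and $j$.

Let $U_B=\{a<u_i<b\text{ for all }i\in B\}$. On its closure, as $\varepsilon\to0$,

$$u_i=\varepsilon^{i-n}\big(c_{id}u_n+O(\varepsilon)\big)\qquad(i\notin B).$$

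So $|u_i|\to\infty$ if $i<n$, and $u_i\to0$ if $i>n$, uniformly. For small $\varepsilon$, the indices with $u_i\in[a,b]$ are therefore exactly those of $B$, and the boxes are disjoint.

Moreover, the sum in (7) tends uniformly to $g_j$. Hence (7) is negative on the face $u_{i_j}=a$ and positive on the face $u_{i_j}=b$. No boundary point minimizes $F$ over $\overline{U_B}$, so $U_B$ is a well. Stability converts the weights into multiplicities. ∎

## Appendix C. Proof of Theorem 3.3

**Proof** It suffices to find an integer $q$ such that, for every $k\ge1$, at most $2qk$ one-dimensional examples give $k$ disjoint wells of depth at least $1$. We then take $k=\lfloor m/(2qd)\rfloor$, form products, and pad the dataset with zero vectors.

If $l$ is bounded, apply Theorem 3.2(a) with $d=1$, $m=k+1$ and a fixed admissible $\Delta$. Repeat each example $q=\lceil1/\Delta\rceil$ times.

Otherwise, let $C_0$ be the supremum in the hypothesis. Choose $a>0$ with $l(a)>l(2a)$, and $q$ with $q(l(a)-l(2a))\ge C_0+1$. Since $l$ is unbounded, there are $L_1,\dots,L_{k+1}>0$ with $L_{j+1}>2L_j$ and

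$$l(-L_{j+1})-l(-2L_j)\ge qk\big(l(0)-l(+\infty)\big)+1 .$$

Let $S(\theta)=l(-\theta)+q\sum_{j=1}^kl(a\theta/L_j)$, which uses $qk+1$ examples. The choice of $q$ gives $S(L_j)\ge S(2L_j)+1$. The choice of $L_{j+1}$ gives $S(L_{j+1})\ge S(2L_j)+1$. So the intervals $(L_j,L_{j+1})$ are the required wells. ∎

## Appendix D. Proof of Theorem 4.1

**Proof** Write $l=\varphi+b$, where $\varphi(u)=l(\min(u,u_0))$. In the bounded case $\varphi$ is constant. The function $\varphi$ is concave on each side of $u_0$, and $b$ is continuous and non-increasing with total variation $V$. Let $\nu$ be the atomless measure with $\nu([\tau,\tau'])=b(\tau)-b(\tau')$.

Put $\eta=\Delta/d$ and $M=m(1+V/\eta)$. We prove by induction on $k\ge1$ that on any $k$-dimensional affine subspace $E$, the function $S$ has at most $M^k$ disjoint wells of depth at least $k\eta$. The case $k=d$ is the theorem.

Consider pairs $(i,\tau)$ with $u_i$ non-constant on $E$. Each represents the hyperplane $\{u_i=\tau\}$ of $E$. For each such $i$, measure the variable $\tau$ by $\nu+\eta\delta_{u_0}$, omitting the atom in the bounded case. The total mass is at most $M\eta$. Call the hyperplanes with $\tau=u_0$ *kinks*.

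Let $U$ be one of the wells, with minimizer $\theta^*$. Call a pair *good* for $U$ if its hyperplane meets $U$ at a point where $S<S(\theta^*)+\eta$. We claim that the good pairs have mass at least $\eta$.

This is clear if $\theta^*$ lies on a kink. Otherwise, take a line in $E$ through $\theta^*$. The function $\sum_i\varphi(u_i)$ is concave on the kink-free interval of this line around $\theta^*$. It is therefore non-increasing along one of the two rays from $\theta^*$, up to the first kink. Along this part of the ray,

$$S(\theta)\le S(\theta^*)+\sigma(\theta),\qquad \sigma(\theta):=\sum_i\big|b(u_i(\theta))-b(u_i(\theta^*))\big| .$$

The quantity $\sigma$ is continuous, and equals the $\nu$-mass of the pairs crossed so far. Move along the ray until a kink is reached or $\sigma=\eta$. While $\sigma<\eta$ we cannot meet $\partial U$, and $U$ is bounded, so we do stop. If $\sigma=\eta$ at the stopping point, the pairs crossed strictly earlier are good and have mass $\eta$. Otherwise we have reached a good kink, which has mass $\eta$. This proves the claim.

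Given $N$ disjoint wells, averaging yields one hyperplane $H$ that is good for at least $N/M$ of them. If $k=1$, then $H$ is a point, so $N\le M$. If $k\ge2$, the corresponding sets $U\cap H$ are disjoint wells of $S|_H$ of depth at least $(k-1)\eta$, because their relative boundaries lie in $\partial U$. By induction, $N/M\le M^{k-1}$. ∎

## Appendix E. Proof of Theorem 4.3

**Proof** By (T1), $l(-2u)-l(-u)\le A\log2$ for $u>0$, so Theorem 3.3 gives the lower bound. By (T3), Theorem 4.1 gives the first upper bound. It remains to prove the second.

Put $\Lambda=\log(em/\Delta)\ge1$ and $\kappa=1/(8A)$. Constants $C$ depend only on $A$ and $\beta$. Examples with $z_i=0$ contribute a constant and are ignored. Faces of a hyperplane arrangement are relatively open and of any dimension. We use the standard fact that at most $n$ hyperplanes in $\mathbb R^d$, with $n\ge d$, create at most

$$\sum_{j\le d}2^j\binom nj\le(2en/d)^d\tag{8}$$

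faces (Edelsbrunner, 1987).

**Step 1: Truncation.** Let $T=\max\{A,(8Am/\Delta)^{1/\beta}\}$. Replace $l$ by $l(T)$ on $[T,\infty)$. In the bounded case, also replace it by $l(-T)$ on $(-\infty,-T]$. The resulting total loss $\hat S$ satisfies $|\hat S-S|\le\Delta/8$.

Fix a finite family of disjoint wells of $S$ of depth at least $\Delta$. They are wells of $\hat S$ of depth at least $\Delta/2$. Choose a minimizer of $\hat S$ in each, and let $X$ be the set of these points. We must bound $|X|$.

**Step 2: An arrangement with small faces.** Let $\psi(u)=\operatorname{sign}(u)\log(1+|u|)$. If $|\psi(u)-\psi(u')|\le\kappa$, then

$$\frac12\le\frac{1+|u'|}{1+|u|}\le2,\qquad\frac{|u'-u|}{1+|u|}\le2|\psi(u')-\psi(u)|\le\frac1{4A}.\tag{9}$$

Let $K=\lceil2\psi(T)/\kappa\rceil\le C\Lambda$. Take $mK+1$ thresholds $\tau$ from $-T$ to $T$, equally spaced in $\psi$. Their spacing is at most $\kappa/m$. Call the hyperplanes $\{u_i=\tau\}$, indexed by $(i,\tau)$, *fine*. By (8), their arrangement has $Z$ faces with $\log Z\le Cd\Lambda$.

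We thin them out by the $\varepsilon$-net method of Haussler and Welzl (1987). For each $i$, keep every $m$-th threshold, including $\pm T$. Keep each remaining fine hyperplane independently with probability $1/m$. The expected number kept is at most $3mK$, so with probability at least $1/2$ it is at most $n:=6mK$.

The set of fine hyperplanes strictly separating two points depends only on their fine faces, so there are at most $Z^2$ such sets. With probability at least $3/4$, each such set with more than $m\log(4Z^2)$ members contains a kept hyperplane. Fix an outcome with both properties. From now on, faces are those of the kept arrangement.

On a face $F$, each margin stays in one of $(-\infty,-T)$, $[-T,T]$ and $(T,\infty)$. Let $I$ index the margins in $[-T,T]$. Let $J$ index those in $(-\infty,-T)$ in the concave case, and put $J=\emptyset$ in the bounded case. On $\overline F$,

$$\hat S=\sum_{i\in I\cup J}l(u_i)+\text{const}.$$

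For $i\in I$, the value $\psi(u_i)$ varies by at most $\kappa$ on $\overline F$. No kept hyperplane strictly separates two points $\theta,\theta'\in F$. Counting the fine thresholds between them therefore gives

$$\sum_{i\in I}|\psi(u_i(\theta))-\psi(u_i(\theta'))|\le\frac\kappa m\big(m\log(4Z^2)+m\big)\le Cd\Lambda.\tag{10}$$

We also need the bound

$$\#\{(F,F'):F,F'\text{ faces},\ F'\subseteq\overline F\}\le(6en/d)^d.\tag{11}$$

To see it, fix a point in every face, and add two sufficiently close parallel copies of each kept hyperplane, one on each side. For each pair $(F,F')$, take a point of $F$ very near the fixed point of $F'$. Its face in the enlarged arrangement determines both $F$ and $F'$. Now apply (8).

**Step 3: The minimizers in a face form few clusters.** Fix a face $F$ meeting $X$, of dimension $k$ and with direction space $E$. We find $Y\subseteq X\cap F$ with $|Y|\le(C\Lambda)^d$ such that each $\theta\in X\cap F$ has some $y\in Y$ with

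$$|u_j(\theta)-u_j(y)|\le|u_j(y)|/(4A)\quad\text{for all }j\in J.\tag{12}$$

If $k=0$ or $J=\emptyset$, one point suffices. Otherwise put

$$\operatorname{dist}(\theta,\theta')=\max_{j\in J}\big|\log\big(u_j(\theta)/u_j(\theta')\big)\big|.$$

Let $Y$ be a maximal subset of $X\cap F$ with pairwise distances greater than $\kappa$. Then (12) holds, since $e^\kappa-1\le2\kappa$.

To bound $|Y|$, fix $\theta^\circ\in F$ and define a quadratic form on $E$ by

$$g(h)=\sum_{i\in I}\frac{\langle z_i,h\rangle^2}{(1+|u_i(\theta^\circ)|)^2}+\omega\|h\|_2^2 .$$

By (9) and (10), for small enough $\omega>0$ all $y\in Y$ satisfy $g(y-\theta^\circ)\le r^2$, where $r^2=Cd\Lambda\ge4d$.

Each $y\in Y$ is a local minimizer of the smooth function $\hat S|_F$, so the Hessian at $y$ is positive semidefinite on $E$. By (T3), (T1) and (9), for $h\in E$,

$$\sum_{j\in J}\frac{\langle z_j,h\rangle^2}{u_j(y)^2}\le A\sum_{i\in I}l''(u_i(y))\langle z_i,h\rangle^2\le8A^3g(h).\tag{13}$$

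Define

$$K_y=\big\{h\in E:\ g(h)\le r^2,\ \ |\langle z_j,h\rangle|\le\tfrac\kappa4|u_j(y)|\text{ for all }j\in J\big\}.$$

Points of $y+K_y$ are within distance $\kappa/2$ of $y$, so these sets are disjoint. They all lie in the $g$-ball of radius $2r$ about $\theta^\circ$. In $g$-orthonormal coordinates, this ball has volume at most $(8\pi er^2/k)^{k/2}$.

In the same coordinates, let $h$ be a centered Gaussian vector with covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=c_0/\Lambda\le1$. By (13), each $\langle z_j,h\rangle/u_j(y)$ has variance at most $8A^3\sigma^2$. Markov's inequality and the Gaussian tail bound give

$$\Pr(h\notin K_y)\le\frac14+2m\exp\Big(-\frac{\kappa^2}{256A^3\sigma^2}\Big)\le\frac12$$

for a small constant $c_0$. The Gaussian density is at most $(2\pi\sigma^2)^{-k/2}$, so $K_y$ has volume at least $\frac12(2\pi\sigma^2)^{k/2}$. Using $(d/k)^k\le e^d$, we obtain

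$$|Y|\le2\Big(\frac{4er^2}{k\sigma^2}\Big)^{k/2}\le(C\Lambda)^d.$$

**Step 4: One polynomial for each cluster.** Choose an even $D\le C\Lambda$ with $4m2^{-D}\le\Delta/4$. Fix $y\in Y$ and $i\in I\cup J$, and write $x=A(u-u_i(y))/(1+|u_i(y)|)$. By (T1), $l$ is real analytic, and for $|x|<1$ we have $l(u)=\sum_{j\ge0}\alpha_jx^j$ with $|\alpha_j|\le1$ for $j\ge1$. Put

$$q_i(u)=\sum_{j<D}\alpha_jx^j+2(2x)^D .$$

For $|x|\le\frac12$ the Taylor remainder is at most $2x^D$ in absolute value, so

$$0\le q_i(u)-l(u)\le4(2x)^D.\tag{14}$$

If $i\in I$, then $|x|\le\frac14$ throughout $\overline F$, by (9). If $i\in J$, concavity gives $l(u)\le\alpha_0+\alpha_1x$ for all $u\le-T$. For $|x|>\frac12$ we have $\sum_{2\le j<D}|x|^j\le(2x)^D$. Together with (14), this shows that $q_i\ge l$ on all of $(-\infty,-T]$.

Replace each $l(u_i)$ by $q_i(u_i)$ in the formula for $\hat S$ on $\overline F$. This gives a polynomial $P_y$ of degree at most $D$ with $P_y\ge\hat S$ on $\overline F$.

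Suppose that $\theta\in X\cap F$ satisfies (12), and let $U$ be its well. All the variables $x$ have modulus at most $\frac14$ at $\theta$. By (14) and the depth of $U$,

$$P_y(\theta)\le\hat S(\theta)+\Delta/4,\qquad P_y\ge\hat S(\theta)+\Delta/2\ \text{ on }\partial U\cap\overline F.$$

Add to $P_y$ a linear function so small that this strict gap persists for all such $\theta$. By Sard's theorem, it can be chosen so that the restriction of $P_y$ to the affine hull of every face has only nondegenerate critical points.

The minimum of $P_y$ over the compact set $\overline U\cap\overline F$ is attained in $U$. The point attaining it lies in some face $F'\subseteq\overline F$ and is a critical point of $P_y|_{F'}$, where a vertex counts as one critical point. By Bézout's theorem, each $F'$ contains at most $D^d$ such points. Since the wells are disjoint, the cluster of $y$ has at most $D^d\,\#\{F':F'\subseteq\overline F\}$ members.

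Summing over $y$ and $F$, and using (11),

$$|X|\le(6en/d)^d\,(C\Lambda)^d\,D^d\le\big(Cm\Lambda^3/d\big)^d.\qquad∎$$

## Appendix F. Verification in Section 4.2

By Cauchy's estimates, (T1) holds if there are $\rho,C>0$ such that, for each real $u$, the loss extends holomorphically to the disc $|w-u|<\rho(1+|u|)$ with $|l(w)-l(u)|\le C$ there.

**$t$-Logistic Loss** Put $a=t-1$ and $p=1/(1+e^{-s})$. By (2),

$$l=\log(1+e^{-s}),\qquad u=H(s):=\frac{(1+e^s)^a-(1+e^{-s})^a}{a}.$$

Both expressions are holomorphic for $|\operatorname{Im}s|\le1$, and the derivative of the first has modulus at most $1$ there. For real $s$, the quantities $H'(s)$, $1+|H(s)|$ and $e^{a|s|}$ are within constant factors of each other. Also $|H(s+\zeta)|\le Ce^{a|s|}$ for complex $|\zeta|\le1$.

The maps $\zeta\mapsto(H(s+\zeta)-H(s))/H'(s)$ are therefore of the form $\zeta+O(\zeta^2)$ on the unit disc, uniformly in $s$. By Rouché's theorem, they have holomorphic inverses on a disc of fixed radius, with values in the unit disc. Composing with $\log(1+e^{-s-\zeta})$ gives the required extension, and hence (T1).

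As $u\to+\infty$ we have $l\le e^{-s}=O(u^{-1/a})$, which is (T2). Finally,

$$l''(u)=\frac{p+H''(s)/H'(s)}{(1+e^s)\,H'(s)^2}.$$

As $s\to-\infty$ we have $p\to0$, $H\sim-e^{-as}/a$, $H'\sim e^{-as}$ and $H''\sim-ae^{-as}$. Hence $u^2l''(u)\to-1/a$, which gives the concave case of (T3).

**Sigmoid, Savage and Probit Losses** The discs with $\rho=1/10$ lie in the region $|\operatorname{Im}w|\le(1+|\operatorname{Re}w|)/9$. The functions $1/(1+e^w)$ and $\operatorname{erf}(w)$ are holomorphic and bounded there, which gives (T1). All three losses approach their limits at least exponentially fast. This gives (T2) and the bounded case of (T3).
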